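# Nearly Minimal Perishing Cost with Spare Capacity in the Knapsack Problem for Perishable Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The Knapsack Problem for Perishable Items (KPPI) asks how to refill a promotion space so as to minimize the expected cost of the items that perish. This cost can be exponentially small in the horizon, so additive guarantees and revenue guarantees do not control the relative suboptimality gap. We give polynomial-time policies that, using spare capacity, cost at most $1+\varepsilon$ times the optimum for capacity $W$. The spare capacity depends on neither the horizon nor the costs.

Fix $\varepsilon$. If promotion reduces one-period survival probabilities by at most a fixed factor, spare capacity $O(\sqrt{wW\ln(2W/w)})$ suffices, where $w$ is the largest weight. This guarantee holds against the Lagrangian bound, for which the square root is necessary up to logarithmic factors. It extends to a class of restless bandits that includes products with a bounded number of units. For arbitrary KPPI instances with $I$ items, total capacity $O(W\ln I)$ suffices. Without spare capacity, no polynomial-time policy has a finite ratio on all instances unless NP = RP.

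## 1 Introduction

### 1.1 Motivating Problem: Food Waste

A shop that sells 99% of its stock, where 99.9% could be sold, earns almost the optimal revenue and discards ten times too much food. Jacko and Niño-Mora [14] stated the KPPI in terms of the second quantity. They minimized the expected cost of perished items, and judged heuristics by the relative gap in that cost. Their index heuristic had an average gap within 5% on small random instances. We ask what it takes to guarantee a small relative gap on every instance.

### 1.2 The Model and Knapsack Problem Literature

Items disappear at random, and faster when they are in the knapsack. An item still present at its deadline incurs a cost. Index heuristics for this model were developed further by Jacko [13], and for products with several units by Graczová and Jacko [8].

Approximation results for related models concern the reward collected. Examples are stochastic knapsack [6, 2], stochastic depletion [4] and randomly departing customers [16]. A ratio for the reward gives no ratio for the reward lost.

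We compare a policy with an optimum that has less capacity, as is customary in scheduling [15] and as was done for stochastic knapsack in [2]. Our main bound resembles square-root staffing in queues [10].

### 1.3 Bandit Problem Literature

The KPPI is a restless bandit problem [17], and relaxing its capacity constraint to hold in expectation gives a Lagrangian bound [1, 3]. For $N$ bandits and a fixed horizon, policies based on this bound have an additive gap $O(\sqrt N)$ [3], and a smaller one in nondegenerate cases [20, 7]. There are also additive results for heterogeneous average-reward problems [21] and for deadline scheduling [19], and constant-factor reward guarantees for special classes [9]. The minimization problem of [18] is a different one, since it charges for actions subject to a reward target.

These results need no spare capacity. However, the optimal cost of the KPPI can decay exponentially with the horizon, and it is then far below their error terms. It is determined by rare events, so a policy has to behave well even when conditioned on the unlikely survival of an item.

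### 1.4 Paper Overview

Our contributions are the following.

1. Cost at most $1+\varepsilon$ times the Lagrangian bound, with roughly square-root spare capacity, when the promotion effect and the stock of each product are bounded (Section 2).
2. Cost at most $1+\varepsilon$ times the optimum on every KPPI instance, with a logarithmic factor more capacity (Section 3).
3. Examples showing that spare capacity cannot be dropped in general, that the square root is needed to approach the Lagrangian bound, and that no fixed amount of capacity gives the heuristic of [14] a bounded ratio (Section 4).

To our knowledge, these are the first guarantees on the relative cost gap of the KPPI that are uniform in the horizon and the costs.

We borrow the device of following simulated copies of the bandits from Hong et al. [12], and the use of exponential arrival bounds in queues from Chang [5]. Our constants are large and have not been optimized.

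## 2 Knapsack Problem for Perishable Items

There are $I\ge2$ independent items. Item $i$ has an integer weight $w_i\le W$ and a deadline $T_i\ge1$. It is *available* at epoch $t\in\{0,\dots,T_i-1\}$ if it has not disappeared. At each epoch we select available items of total weight at most $W$. Item $i$ survives the period with probability $p_i$ if selected and $q_i$ if rested, where $0\le p_i<q_i\le1$. It costs $c_i$ if it survives until $T_i$. Any discount factor is absorbed into $c_i$.

Let $Z^*(W)$ be the minimal expected cost over all adaptive policies. Policies may be randomized. Polynomial time means polynomial in the input length and in $\max_iT_i$.

### 2.1 Restless Bandit Formulation

Our first theorem holds in a wider model. Item $i$ has a finite state space with an absorbing state $\varnothing$, meaning that it has disappeared. At $T_i$ it incurs a nonnegative cost that depends on its state and is zero in $\varnothing$. A rested item moves by an arbitrary transition matrix $P_i$. A selected item moves by
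$$P_i^1=(1-\mu_i)P_i+\mu_iR_i,\qquad 0<\mu_i<1,$$
where $R_i$ is another transition matrix. A move by $R_i$ is called a *hit*. We assume:

* **(A1)** From every state and epoch, always selecting the item minimizes its own expected cost.
* **(A2)** After any $n$ hits, the item is in $\varnothing$.

The *promotion effect* is $b_i=-\ln(1-\mu_i)$. Note that $P_i\le e^{b_i}P_i^1$ entrywise.

The KPPI with all $p_i>0$ is the case $n=1$ and $b_i=\ln(q_i/p_i)$. The model also covers a product with at most $n$ units and a common demand. Such a product sells one unit per period with probability $1-q_i$ if rested and $1-p_i$ if selected, takes space $w_i$ when selected, and costs $c_i$ per unit left.

Let $Z^{LP}(W)$ be the optimal cost when the capacity constraint is replaced by
$$\sum_iw_ix_i(t)\le W\quad\text{for all }t,\qquad x_i(t)=\mathbb P(i\text{ is selected at }t).$$
This is the Lagrangian bound with one multiplier per epoch, and $Z^{LP}(W)\le Z^*(W)$. It is a linear program of polynomial size in the state-action frequencies. Its solution gives each item a randomized Markov policy, called its *plan*, with expected cost $z_i$. Thus $\sum_iz_i=Z^{LP}(W)$.

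**Theorem 2.1** *There is an absolute constant $K$ with the following property. Assume (A1) and (A2). Let $\omega\ge\max_iw_i(1+b_i)$ be an integer, let $\Omega=n^3\omega$, and let $0<\varepsilon\le1$. Then a polynomial-time policy with capacity*
$$W+K\sqrt{\Omega\,(W+\Omega)\left(\varepsilon^{-1}+\ln(2+W/\omega)\right)}$$
*has expected cost at most $(1+\varepsilon)Z^{LP}(W)$.*

**Corollary 2.2** *Fix $\kappa$ and $\varepsilon$, and let $w=\max_iw_i$. On KPPI instances with $q_i\le\kappa p_i$ for all $i$, spare capacity $O(\sqrt{wW\ln(2W/w)})$ suffices for cost at most $(1+\varepsilon)Z^*(W)$. This amount is always $O(W)$, and it is $o(W)$ as $w/W\to0$.*

The second theorem makes no assumption on $p_i$ and $q_i$.

**Theorem 2.3** *For every KPPI instance and every $0<\varepsilon\le1$, a polynomial-time policy with capacity $O(\varepsilon^{-1/2}W\ln(2I/\varepsilon))$ has expected cost at most $(1+\varepsilon)Z^*(W)$.*

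The rest of this section proves Theorem 2.1.

### 2.2 A Policy with Three Compartments

Let $\Delta$ be a positive integer with
$$\Delta^2\ge\omega(W+\Delta)\max\{10^5n^3,\ 8\ln(\Delta/\omega)\},\tag{1}$$
and put $\eta=128n\omega/\Delta$.

Let $V_i(t,x)$ be the expected cost of item $i$ if it is in state $x$ at $t$ and is always selected from then on. Its *index* in state $x$ is
$$v_i(t)=(e^{b_i}-1)V_i(t,x).$$
In the KPPI this equals $c_i(q_i-p_i)p_i^{T_i-t-1}$, the numerator of the marginal productivity index of [14].

**Copies.** Each item has a *copy* that follows its plan. The copy is *due* when the plan selects it, and it then moves by $P_i^1$ whether or not there is room for it. At each due epoch it tosses two independent coins. The *hit coin*, of probability $\mu_i$, chooses $R_i$ rather than $P_i$. The *stop coin*, of probability $\eta\mu_i$, discards the copy at the end of that epoch. The copies are mutually independent.

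**Compartments.** To *fill to level $M$* from a list means to take its members in order, until their weight is at least $M$ or the list ends. At each epoch we fill three compartments, breaking ties in a fixed order.

1. The first is filled to level $W+2\Delta$ from the due copies, by decreasing $b_i$. The copies taken are *admitted*.
2. The second is filled to level $2\Delta$ from the reserve (defined next), by decreasing $b_i$.
3. The third is filled to level $\Delta$ from the rest of the reserve, by decreasing $v_i(t)/w_i$.

**Items.** Each item starts *attached*: it has the state of its copy, and is selected exactly when the copy is admitted. It is *detached* at the first due epoch $r$ at which its copy either stops, or has a hit without being admitted. Its action at $r$ is unchanged, but from $r$ on its transitions use fresh randomness. From $r+1$ on, while available, it belongs to the *reserve*, and it is selected when compartment 2 or 3 takes it.

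This coupling can be implemented. While the item stays attached, the copy repeats the item's observed transitions. The policy tosses the stop coin itself. It also tosses the hit coin when the copy is not admitted, and if there is no hit, item and copy both move by $P_i$. After detachment the copy is simulated.

The capacity used is at most $W+5\Delta+3\omega\le W+6\Delta$. Admissions and detachments depend only on the copies.

### 2.3 Congestion Bounds

Fix a set $F$ of at most two items and a number $b>0$. Put
$$H=\{j\notin F:b_j\ge b\},\qquad \mu=1-e^{-b},\qquad\theta=16b/\Delta,\qquad U=3n\eta(W+\Delta).$$
By (1), $U\le\Delta/(256n)$. Since $x/(1-e^{-x})\le1+x$, every $j\in H$ satisfies
$$w_j\le\omega/(1+b),\qquad bw_j/\mu_j\le\omega.\tag{2}$$

In the *$F$-system*, each item of $F$ moves by $P_i^1$ from its detachment on, whether selected or not. The selection rules are unchanged. Throughout this subsection we work in the $F$-system, and we condition on the copies of $F$ and on the fresh random numbers that drive the items of $F$.

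Let $X(t)$ be the weight of the due copies of $H$. Bernstein's inequality, (2) and (1) give
$$\mathbb P\big(X(t)\ge W+\Delta\big)\le\exp\Big(-\frac{(1+b)\Delta^2}{2\omega(W+\Delta)}\Big)\le(\eta e^{-b})^4.\tag{3}$$

Let $Y(t)$ be the sum of $nw_j/\mu_j$ over the items $j\in H$ detached at $t$. It measures the work entering the reserve.

**Lemma 2.4** *For every interval $\Lambda$ of epochs, $\ \mathbb E\exp\big(\theta\sum_{t\in\Lambda}Y(t)\big)\le e^{\theta U|\Lambda|}$.*

*Proof.* Put $O(t)=(X(t)-W-\Delta)^+$, $G=\sum_{t\in\Lambda}O(t)$ and $\lambda=8n\theta$. By (2), $\lambda w_j\le\eta\mu_j$ for $j\in H$. We first show that
$$\ln\mathbb Ee^{\lambda G}\le\lambda|\Lambda|\,\omega W/\Delta.\tag{4}$$

For $0\le u\le\lambda$, let $\mathbb P_u$ be the law of the copies reweighted in proportion to $e^{uG}$. Let $N_j$ be the number of epochs at which copy $j$ is due. Deleting this copy lowers $G$ by an amount in $[0,w_jN_j]$. Hence
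$$\mathbb P_u(j\text{ due at }t\mid\text{all other copies})\le\mathbb E\big[e^{\lambda w_jN_j};\ j\text{ due at }t\big].$$

On the right, each due epoch before $t$ contributes a factor $e^{\lambda w_j}$. It also contributes the probability $1-\eta\mu_j$ of not stopping, and the product of the two is at most 1. By (A2), the number of due epochs from $t$ on is dominated by a sum of $n$ independent geometric variables $\Gamma$ of mean $1/\mu_j$. Each satisfies
$$\mathbb Ee^{\lambda w_j\Gamma}=\frac{\mu_j}{e^{-\lambda w_j}-1+\mu_j}\le\frac1{1-\eta}.$$
So the conditional probability is at most $(1-\eta)^{-n}x_j(t)\le(1+2n\eta)x_j(t)$.

Under $\mathbb P_u$, therefore, $X(t)$ is stochastically dominated by a weighted sum $\tilde X$ of independent indicators. This sum has mean at most $(1+2n\eta)W\le W+\Delta/2$ and variance at most $2\omega W$. Since
$$(\tilde X-W-\Delta)^+\le(\tilde X-\mathbb E\tilde X)^2/(2\Delta),$$
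we get $\mathbb E_uO(t)\le\omega W/\Delta$. Integrating $\frac{d}{du}\ln\mathbb Ee^{uG}=\mathbb E_uG$ proves (4).

If a due copy of $H$ is not admitted, the admitted copies of $H$ weigh at least $W+2\Delta-2\omega\ge W+\Delta$. So the copies of $H$ left out weigh at most $O(t)$. Given the past and the set of due copies, items are detached independently. The probability is at most $\eta\mu_j$ for an admitted copy and at most $(1+\eta)\mu_j$ otherwise. Using $e^x-1\le2x$ on $[0,1]$, the conditional expectation of $e^{2\theta Y(t)}$ is at most
$$e^{4n\theta(\eta X(t)+O(t))}\le e^{a(t)},\qquad a(t)=4n\theta\eta(W+\Delta)+\lambda O(t).$$
Thus $\mathbb E\exp\sum_\Lambda(2\theta Y(t)-a(t))\le1$. By Cauchy–Schwarz and (4),
$$\ln\mathbb Ee^{\theta\sum_\Lambda Y(t)}\le\tfrac12\ln\mathbb Ee^{\sum_\Lambda a(t)}\le\theta|\Lambda|\big(2n\eta(W+\Delta)+4n\omega W/\Delta\big)\le\theta U|\Lambda|.\qquad\square$$

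Let $S(t)$ be the weight of the items of $H$ in compartment 2, and call $t$ *busy* if $S(t)\ge\Delta$. If compartment 2 leaves out any reserve item with $b_i\ge b$, then $S(t)\ge2\Delta-2\omega$, so $t$ is busy.

**Lemma 2.5** *The number $B$ of busy epochs in an interval $\Lambda$ satisfies*
$$\mathbb Ee^{8bB}\le6\exp\Big(\frac b2+\frac{b|\Lambda|}{16n}\Big).$$

*Proof.* Let $D(t)$ be the sum of $w_j/\mu_j$ over the items of $H$ in compartment 2 that have a hit at $t$. We have $1-e^{-x}\ge x/2$ on $[0,1]$. Given all the copies and the past of the reserve, the expectation of $e^{-\theta D(t)}$ is therefore at most $e^{-\theta S(t)/2}$. So, over any fixed interval,
$$\mathbb E\Big[\exp\Big(\theta\sum_t\big(S(t)/2-D(t)\big)\Big)\ \Big|\ \text{copies}\Big]\le1.\tag{5}$$

Call an epoch *calm* if the reserve items of $H$ weigh at most $4U$. At any other epoch $S(t)\ge\min\{4U,\Delta\}=4U$. Negative epochs count as calm, with $S=D=Y=0$.

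Write $\Lambda=[t_0,t_1]$, $\ell=\lceil1/(\theta U)\rceil$ and $u_m=t_0-m\ell$. Let $m\ge0$ be the least integer such that $(u_{m+1},u_m]$ contains a calm epoch. An item of $H$ that has a hit in the reserve during $[u_m,t_1]$ was either in the reserve at that calm epoch or entered it later. By (A2),
$$\sum_{t=u_m}^{t_1}D(t)\le\frac{4nU}\mu+\sum_{t=u_{m+1}+1}^{t_1}Y(t).$$
No epoch in $(u_m,t_0)$ is calm, and $8bB\le\frac\theta2\sum_\Lambda S(t)$. Hence
$$8bB\le\theta\sum_{t=u_m}^{t_1}\Big(\frac{S(t)}2-D(t)\Big)+\frac{4n\theta U}\mu+\theta\sum_{t=u_{m+1}+1}^{t_1}Y(t)-2\theta U(m\ell-1).$$

Exponentiate, and sum the right side over all $m\ge0$. By (5), Lemma 2.4 and $1\le\theta U\ell\le1+\theta U$,
$$\mathbb Ee^{8bB}\le e^{4n\theta U/\mu+\theta U(\ell+|\Lambda|+2)}\sum_{m\ge0}e^{-\theta U\ell m}\le\frac{e}{1-e^{-1}}\,e^{4n\theta U/\mu+\theta U(|\Lambda|+3)}.$$
Finally, $\theta U\le b/(16n)$, and so $4n\theta U/\mu\le(1+b)/4$. $\square$

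### 2.4 Calculation of the Expected Cost

Let $\hat x_i(r)$ be the state of copy $i$ at $r$, and define
$$s_i(r)=\eta\mu_i\,\mathbb P(i\text{ due at }r),\qquad g_i(r)=\eta\mu_i\,\mathbb E\big[V_i(r,\hat x_i(r));\ i\text{ due at }r\big].$$
Then
$$\sum_iw_is_i(r)/\mu_i\le\eta W,\qquad\sum_rg_i(r)\le z_i.\tag{6}$$
The first inequality follows from the constraint of the relaxation. For the second, let an isolated item follow its plan until the stop coin succeeds, and select it from then on. This costs at least $\sum_rg_i(r)$, and by (A1) at most $z_i$.

Let $\mathcal L(t)$ be the sum of $v_i(t)$ over the reserve items not selected at $t$.

**Lemma 2.6** *The expected cost of the policy is at most $(1+\eta^3)Z^{LP}(W)+\sum_t\mathbb E\mathcal L(t)$.*

*Proof.* Let $J_i\ge V_i$ be the cost-to-go of the plan. Give item $i$ the potential $J_i$ up to its detachment epoch and $V_i$ afterwards, both evaluated at its current state. The potential starts at $z_i$ and ends at the realized cost. It can increase in expectation in only two cases.

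* A reserve item is not selected. The next potential has mean $P_iV_i\le e^{b_i}P_i^1V_i$, an increase of at most $v_i(t)$.
* The copy of an attached item is due but not admitted. The next potential has mean at most $(1-\mu_i)P_iJ_i+\mu_iP_iV_i\le P_i^1J_i+v_i(t)$, again an increase of at most $v_i(t)$.

Apply (3) with $F=\{i\}$ and $b=b_i$. It shows that the second case contributes at most
$$\sum_r\frac{e^{b_i}-1}{\eta\mu_i}\,g_i(r)\,(\eta e^{-b_i})^4\le\eta^3z_i.\qquad\square$$

Lemma 2.5 allows an item to miss a small fraction of its epochs in compartment 2. Over a long horizon, that alone could multiply its cost by an unbounded factor. We now show that compartment 3 removes this effect.

For $r<t$, let $N_i(r,t)$ be the indicator that item $i$ was detached at $r$, is available at $t$, and is not in compartment 2 at $t$.

**Lemma 2.7** *Let $i\ne j$, $y=b_i(t-r)/(2n)$ and $y'=b_j(t-r')/(2n)$. Then*
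$$\mathbb E\big[v_i(t)N_i(r,t)N_j(r',t)\big]\le72\,\mu_ig_i(r)e^{y/8}\,s_j(r')e^{-7y'/8}.$$

*Proof.* Take $F=\{i,j\}$ and compare the true system with the $F$-system up to epoch $t$. Each epoch in $[r,t)$ at which item $i$ is rested multiplies the likelihood ratio by at most $e^{b_i}$, and similarly for $j$.

Define $X$ and busy epochs with $b=b_i$, and let $B_i$ count the busy epochs in $(r,t]$. When $N_i(r,t)=1$, epoch $t$ is busy, and so is every epoch in $(r,t)$ at which $i$ is rested. If copy $i$ is due but not admitted at $r$, then $X(r)\ge W+\Delta$. So $N_i(r,t)$ times the likelihood factor of $i$ is at most
$$\mathbf 1[i\text{ due at }r]\cdot A_i\cdot e^{2b_i(B_i-1)},$$
where, in terms of the coins of copy $i$ at $r$,
$$A_i=\mathbf 1[\text{stop}]+\big(\mathbf 1[\text{stop}]+\mathbf 1[\text{hit}]\big)\,e^{b_i}\,\mathbf 1[X(r)\ge W+\Delta].$$
The corresponding bound holds for $j$, with $b=b_j$.

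Condition as in Section 2.3, and apply Hölder's inequality to the four factors $A_i$, $A_j$, $e^{2b_i(B_i-1)}$ and $e^{2b_j(B_j-1)}$. By (3) and Lemma 2.5, their conditional $L^4$ norms satisfy
$$\|A_i\|_4\le2\cdot\mathbf 1[\text{stop}]+\eta\,\mathbf 1[\text{hit}],\qquad\|e^{2b_i(B_i-1)}\|_4\le2e^{-b_i+y/8},$$
and likewise for $j$.

It remains to average over the randomness of $i$ and of $j$, which are independent. The coins of $i$ at $r$ contribute $3\eta\mu_i$. From $r$ on, item $i$ moves by $P_i^1$ independently of these coins, so $v_i(t)$ has conditional mean at most $(e^{b_i}-1)V_i(r,\hat x_i(r))$. Altogether, item $i$ contributes at most $6\mu_ig_i(r)e^{y/8}$.

Item $j$ is available at $t$ only if it has fewer than $n$ hits in $t-r'$ periods. The time between hits is dominated by 1 plus an exponential variable of rate $b_j$. Markov's inequality with exponent $b_j/(2n)$ bounds the probability by
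$$e^{-y'}e^{b_j/2}\big(1-\tfrac1{2n}\big)^{-n}\le2e^{b_j/2-y'}.$$
So item $j$ contributes at most $12s_j(r')e^{-7y'/8}$. $\square$

**Lemma 2.8** *$\sum_t\mathbb E\mathcal L(t)\le C\,n^2\eta\,(W/\Delta)\,Z^{LP}(W)$ for an absolute constant $C$.*

*Proof.* If compartment 3 leaves out item $i$, it contains weight at least $\Delta$ of items $j$ with $v_j/w_j\ge v_i/w_i$. Hence
$$\mathcal L(t)\le\frac1\Delta\sum_{\{i,j\}}\min\{v_i(t)w_j,\ v_j(t)w_i\},\tag{7}$$
where the sum runs over pairs of reserve items outside compartment 2. We choose one term of each minimum by a deterministic rule.

A *label* is a pair $(i,r)$ with $r<t$. It stands for item $i$ detached at $r$. Its *age* at $t$ is $k=\lfloor b_i(t-r)/(2n)\rfloor$. Let $m(b,k,t)$ be the sum of $w_js_j(r')$ over the labels $(j,r')$ of age $k$ with $b_j\ge b$. The *key* of a label $(i,r)$ of age $k$ is $e^{-3k/8}m(b_i,k,t)$.

Consider the labels of age $k'$ with key at most $x$. The one with the smallest $b_j$ counts all of them in its sum $m$. So their total $w_js_j(r')$ is at most $xe^{3k'/8}$. Summing over ages gives
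$$\sum_{\text{key}(j,r')\le x}w_js_j(r')e^{-7y'/8}\le x\sum_{k'\ge0}e^{-k'/2}\le3x.$$

In (7), bound each minimum by $v_iw_j$, where $i$ is an item whose label has the larger key. Lemma 2.7 then gives
$$\mathbb E\mathcal L(t)\le\frac{216\,e^{1/8}}\Delta\sum_{(i,r)}\mu_ig_i(r)\,e^{-k/4}\,m(b_i,k,t),\tag{8}$$
where $k$ is the age of $(i,r)$ at $t$.

Now fix $(i,r)$ and $k$, and let $\Lambda$ be the interval during which $(i,r)$ has age $k$. Any label $(j,r')$ has age $k$ for at most $1+2n/b_j\le3n/\mu_j$ epochs. A label counted in $m(b_i,k,t)$ has $0<t-r'<2n(k+1)/b_i$. So at most $3n(k+2)/\mu_i$ values of $r'$ occur as $t$ runs over $\Lambda$. By the first inequality in (6),
$$\sum_{t\in\Lambda}m(b_i,k,t)\le9n^2(k+2)\,\eta W/\mu_i.$$
Sum (8) over $t$, and use the second inequality in (6) and $\sum_k(k+2)e^{-k/4}<\infty$. $\square$

*Proof of Theorem 2.1.* By Lemmas 2.6 and 2.8, the expected cost is at most
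$$\big(1+C'\,\Omega(W+\Omega)/\Delta^2\big)Z^{LP}(W)$$
for an absolute constant $C'$. Take $\Delta$ to be $K'\sqrt{\Omega(W+\Omega)(\varepsilon^{-1}+\ln(2+W/\omega))}$, rounded up, with $K'$ a large absolute constant. The factor is then at most $1+\varepsilon$.

It remains to check (1). The first term of the maximum is covered by $\Delta\ge K'\Omega$ and $\Delta^2\ge K'^2\Omega W$. For the second term, if $\Delta\ge W$, use $\Delta/\omega\ge16\ln(\Delta/\omega)$. Otherwise, use $\Delta^2\ge16\omega W\ln(W/\omega)$. $\square$

## 3 Items with an Unbounded Promotion Effect

We return to the KPPI and prove Theorem 2.3. The Lagrangian bound alone cannot prove it. Take $I$ items with $w_i=W=1$, $T_i=2$, $q_i=1/I$ and $p_i=0$. The relaxation selects all survivors at epoch 1, so $Z^{LP}(W)=0$. Yet every policy with capacity below $I/2$ has positive cost.

### 3.1 The Policy

Put $L=\lceil30\ln(2I/\varepsilon)\rceil$, and call item $i$ *sensitive* if $q_i>3^Lp_i$. The optimal costs of the sensitive items alone and of the other items alone add up to at most $Z^*(W)$, because a policy for one group can simulate the other group.

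For the other items we apply Theorem 2.1 with $n=1$ and $\omega=(1+2L)W$. This takes capacity $O(LW/\sqrt\varepsilon)$. From now on we consider only the sensitive items, and write $Z^*$ for their optimal cost. They satisfy $L<b_i\le\infty$.

Give each item a natural lifetime, so that it *lasts until $t$* with probability $q_i^t$ for every $t\ge0$. Give it also an independent geometric variable $\Gamma_i\ge1$ with $\mathbb P(\Gamma_i>m)=(p_i/q_i)^m$. The item disappears when its lifetime ends or at its $\Gamma_i$-th selection, whichever comes first. With $0^0=1$, let
$$f_i(t)=c_iq_i^tp_i^{T_i-t},\qquad0\le t\le T_i.$$
This is its expected cost if it is rested before $t$ and always selected from $t$ on.

Draw in advance the first epoch $r_i$ at which the plan would select item $i$ if it were available. Set $r_i=T_i$ if there is none. Then $\mathbb Ef_i(r_i)\le z_i$.

Divide time into windows $[u_k,u_{k+1})$, where $u_0=0$ and $u_{k+1}=u_k+1+\lfloor u_k/L\rfloor$. Put $h_k=u_{k+2}-1$. The recursion gives
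$$u_k\le h_k-1\le(1+4/L)u_k,\qquad h_k\le2L(u_{k+1}-u_k).\tag{9}$$

At an epoch $t$ in window $k$, the policy selects the following available items.

* (a) Items with $r_i=t$, filled to level $(L+2)W$.
* (b) Items never selected before, by decreasing $f_i(\min\{h_k,T_i\})$, filled to level $43LW$.
* (c) Among the items selected before, the two with the largest $b_i$ (or all, if there are fewer).

This takes capacity $O(LW)$.

### 3.2 Comparison with the Optimal Policy

For a set $\mathcal G$ of items, let $X_{\mathcal G}(t)$ be the weight of its members that last until $t$.

**Lemma 3.1** *If $u\le u'\le(1+4/L)u$ and $M\ge W$, then*
$$\mathbb P\big(X_{\mathcal G}(u)>21M\big)\le7\delta^2,\qquad\text{where }\delta=\mathbb P\big(X_{\mathcal G}(u')>M\big).$$

*Proof.* Split $\mathcal G$ into $\mathcal C=\{j\in\mathcal G:q_j^u\ge I^{-2}\}$ and the rest, $\mathcal R$.

An item of $\mathcal C$ that lasts until $u$ also lasts until $u'$ with probability at least $I^{-8/L}\ge3/4$. By Markov's inequality, at least half of the weight $X_{\mathcal C}(u)$ lasts until $u'$ with conditional probability at least $1/2$. Hence $\mathbb P(X_{\mathcal C}(u)>2M)\le2\delta$.

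We square this bound by the stopping argument of Hoffmann-Jørgensen [11]. Reveal the items one by one until the surviving weight exceeds $2M$. It is then at most $3M$. For the total to exceed $5M$, the unrevealed items must contribute more than $2M$. So $\mathbb P(X_{\mathcal C}(u)>5M)\le4\delta^2$.

Every subset of $\mathcal R$ of weight above $M$ satisfies $\prod q_j^{2u}\le\prod q_j^{u'}\le\delta$. A subset $A$ of weight above $16M$ contains eight disjoint such subsets, so $\prod_{j\in A}q_j^{u/2}\le\delta^2$. A union bound over these sets $A$ gives
$$\mathbb P\big(X_{\mathcal R}(u)>16M\big)\le\delta^2\prod_{j\in\mathcal R}(1+q_j^{u/2})\le\delta^2(1+1/I)^I\le3\delta^2.\qquad\square$$

**Lemma 3.2** *For $\varphi>0$, let $\mathcal G=\{j:f_j(\min\{h_k,T_j\})\ge\varphi\}$. Then*
$$\mathbb P\big(X_{\mathcal G}(u_k)>21Wh_k\big)\le7(Z^*/\varphi)^2.$$

*Proof.* Put $t_j=\min\{h_k,T_j\}$. An optimal policy selects total weight at most $Wh_k$ before epoch $h_k$. So if $X_{\mathcal G}(h_k-1)>Wh_k$, some $j\in\mathcal G$ is available and rested at epoch $t_j-1$.

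Given that $j$ is available and rested at that epoch, its expected cost is at least $c_jq_jp_j^{T_j-t_j}\ge\varphi$. Summing over $j$ gives
$$Z^*\ge\varphi\,\mathbb P\big(X_{\mathcal G}(h_k-1)>Wh_k\big).$$
Now apply Lemma 3.1, using (9). $\square$

*Proof of Theorem 2.3.* Fix an item $i$. We first bound the epoch of its first selection.

Say that its plan is *blocked* if $r_i<T_i$ and the other items $j$ with $r_j=r_i<T_j$ that last until $r_i$ weigh at least $(L+2)W$. Given $r_i$, this weight is a sum of independent terms in $[0,W]$ with mean at most $W$. By Chernoff's bound, blocking has probability at most $e^{(e-1)-(L+2)}\le e^{-L}$.

Say that window $k$ is *crowded* if the items that precede $i$ in the order of rule (b) and last until $u_k$ weigh more than $21Wh_k$. If $i$ is available and has never been selected throughout that window, rule (b) takes weight at least $43LW(u_{k+1}-u_k)>21Wh_k$ of such items. So the window is then crowded.

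Let $\sigma_i$ be the smallest of the following numbers:

* $T_i$;
* $r_i$, if the plan is not blocked;
* $u_{k+1}-1$, for each window $k$ that is not crowded.

If $i$ lasts until $T_i$ and $\sigma_i<T_i$, then $i$ is selected by epoch $\sigma_i$. Moreover, $\sigma_i$ is independent of the lifetime of $i$ and of all the $\Gamma_j$.

Each $t\in[1,T_i]$ lies in some interval $[u_{k+1},h_k]$, and $\sigma_i=t$ implies that window $k$ is crowded. Apply Lemma 3.2 with $\varphi=f_i(t)$ to obtain
$$\mathbb Ef_i(\sigma_i)\le\mathbb Ef_i(r_i)+\sum_{t:\,f_i(t)>0}f_i(t)\min\Big\{e^{-L},\ 7\big(Z^*/f_i(t)\big)^2\Big\}.$$
The positive values $f_i(t)$ at least double at each step. Splitting the sum at $f_i(t)=e^{L/2}Z^*$ gives
$$\mathbb Ef_i(\sigma_i)\le z_i+16e^{-L/2}Z^*.\tag{10}$$

If $p_i=0$, the expected cost of $i$ is at most $\mathbb Ef_i(\sigma_i)$. Suppose instead that $p_i>0$. Whenever $i$ is available but rested after its first selection, rule (c) gives a repeated selection to two other items with $b_j\ge b_i$. The number of such epochs is therefore at most
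$$Q_i=\tfrac12\sum_{j\ne i:\ b_j\ge b_i}(\Gamma_j-1).$$
To perish, item $i$ must last until $T_i$ and survive at least $T_i-\sigma_i-Q_i$ selections. By independence, its expected cost is at most $\mathbb Ef_i(\sigma_i)\cdot\mathbb Ee^{b_iQ_i}$. Each term of $Q_i$ satisfies
$$\mathbb Ee^{b_i(\Gamma_j-1)/2}\le\sum_{m\ge0}e^{-mb_i/2}\le(1-e^{-L/2})^{-1}.$$

Sum (10) over the items, and use $\sum_iz_i\le Z^*$. The total expected cost of the sensitive items is at most
$$(1-e^{-L/2})^{-I}\,(1+16Ie^{-L/2})\,Z^*\le(1+\varepsilon)Z^*.\qquad\square$$

## 4 Worst-Case Results

Three examples delimit the theorems.

**Proposition 4.1 (Spare capacity is needed)** *Unless NP = RP, no polynomial-time policy with capacity $W$ costs at most a finite multiple of $Z^*(W)$ on every KPPI instance.*

*Proof.* Take a Partition instance whose weights sum to $2W$, and put $T_i=2$, $q_i=c_i=1$ and $p_i=0$. Then $Z^*(W)=0$ exactly when a partition exists. In that case such a policy must produce one with probability 1. $\square$

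**Proposition 4.2 (The square root is needed)** *There is a constant $\gamma>0$ such that, for every large $W$, some KPPI instance with unit weights and $q_i\le2p_i$ satisfies*
$$Z^*\Big(W+\frac{\sqrt W}{2\ln W}\Big)\ge\gamma W\,Z^{LP}(W).$$

*Proof.* Put $k=\lfloor2\ln W\rfloor$. All items have $q_i=c_i=1$ and deadline $T=2kW+2k$. There are $W$ slow items with $p_i=1-1/(2W)$, and $(k-1)W^2$ fast items with $p_i=1/2$.

In the relaxation, always select the slow items, and give the remaining expected capacity to the fast ones. This remainder is nondecreasing in time. Over the first $2kW$ epochs it sums to at least $2(k-1)W^2$, which is twice the number of fast items. So at one of these epochs it covers the expected number of fast items left. From then on that number is at most $W$ and halves in every period. Each of the two groups therefore costs at most $We^{-k}$, and $Z^{LP}(W)\le2e/W$.

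The number of selections needed to make all items disappear has mean $2kW^2$. The enlarged knapsack offers at most $2kW^2+6W^{3/2}$ selections. The slow items' part of the number needed has standard deviation $(2+o(1))W^{3/2}$. By the central limit theorem, with probability bounded away from zero, this part exceeds its mean by more than $6W^{3/2}$ while the fast items' part is at least its own mean. Some item then perishes under every policy. $\square$

**Proposition 4.3 (The index heuristic has no such guarantee)** *For all integers $s,m\ge1$, there is a KPPI instance with $w_i=W=1$, $q_i=1$ and $p_i=1/2$ on which the heuristic of [14], run with capacity $s$, costs at least $2^{m-1}Z^*(1)$.*

*Proof.* Without discounting and with $q_i=1$, the marginal productivity index [14, Proposition 2.2] equals $c_i(1-p_i)$ at every epoch. Take one item with cost 1 and deadline $m$, and $sm$ items with cost 2 and a distant deadline.

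During the first $m$ epochs the heuristic selects only items of cost 2, so it pays at least 1. Serving the urgent item first, and then the others, has a cost that tends to $2^{-m}$ as the distant deadline grows. $\square$

By Corollary 2.2, a capacity depending only on $\varepsilon$ suffices for our policy to be within $1+\varepsilon$ of the optimum on all the instances of Proposition 4.3. We leave open whether the factor $\ln I$ in Theorem 2.3 can be replaced by a constant.
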